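# Rate Scanning beyond the Union Bound: Worst-Case Violation Probabilities of Estimated Service Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rate scanning estimates a service curve of a stationary max-plus linear system from the $(1-\varepsilon)$-percentiles of the delays of constant rate probes. The known guarantee, due to Lübben, Fidler, and Liebeherr, charges a violation probability of $\varepsilon$ per probing rate. We prove that the same estimate is violated with probability $O(\varepsilon\log(1/\varepsilon)\log\log(1/\varepsilon))$ for any number of rates, even a continuum. The result covers servers, tandems, and acyclic fork-join networks that are probed at a load bounded away from one and whose service times have finite mean and regenerate in cycles of exponentially bounded length. A network of parallel servers shows that the order is optimal for this class. Without regeneration, and assuming that one packet adds a finite mean time to the service of a train, we find the exact worst-case violation probability when the estimated rates are reduced by a factor $\gamma\ge1$. For fixed $\gamma>1$ it is $O(\varepsilon\log(1/\varepsilon))$, again for any number of rates.

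## 1 Introduction

Bandwidth estimation seeks to learn what service a network can deliver by observing probe packets at its edges. For networks with random service, Lübben, Fidler, and Liebeherr [11] express the answer as an effective service curve [4], a guarantee that may fail with a specified probability. Packet trains are sent at each rate $r$ of a set $R$, and the $(1-\varepsilon)$-percentile $W^\varepsilon(r)$ of the delay is recorded. Their Th. 1 states that

$$F(n)=\inf_{r\in R}\left\{\frac nr+W^\varepsilon(r)\right\}\tag{1}$$

is an effective service curve with violation probability $|R|\varepsilon$. Every additional rate refines the curve but weakens the guarantee, which is void once $|R|\ge1/\varepsilon$.

In this paper, we replace $|R|\varepsilon$ by bounds that do not depend on the number of rates, and we show that these bounds are tight in the worst case. Let $L=\ln(1/\varepsilon)$.

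Our main result, Th. 1, bounds the violation probability of the unmodified estimate (1) by $C\varepsilon L\ln L$. It applies to regenerative systems, as defined in Sec. 3.1, whose probing load is at most $\rho<1$. Examples are single servers, tandems, and acyclic fork-join networks with i.i.d. or finite-state Markov-modulated service times of finite mean. Heavy tails and dependence between nodes are permitted. The constant $C$ depends only on $\rho$ and on a tail parameter of the cycle lengths. Th. 2 gives a matching lower bound for parallel servers, so that even the factor $\ln L$ is necessary in this class.

For general stationary systems the union bound can be exact. Th. 3 therefore considers the curve $F(\gamma n)$, which keeps the measured percentiles and reduces the rates by a factor $\gamma\ge1$. Given a bound on the mean time that one packet adds to the service of a train, it determines the worst-case violation probability exactly, for every $\gamma$ and every number of rates.

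Sec. 2 reviews earlier work. Sec. 3 states and proves the theorems. Sec. 4 treats percentiles estimated from finitely many trains, Sec. 5 compares the guarantees, and Sec. 6 concludes.

## 2 State-of-the-art

### 2.1 Service Curve Estimation by Rate Scanning

For time-invariant min-plus linear systems, a service curve is obtained in [9] as the Legendre transform of measured backlogs. Random service is treated in [11] and its journal version [12]. Later applications to closed-loop flow control [10, Eq. (7)] and to non-stationary service [2, Eq. (25)] retain the sum of violation probabilities over rates.

Becker and Fidler [2] also propose a two-phase method that avoids this sum by using different probes. It measures burst responses and then sends a *minimal probe* shaped after them, and it can recover features that rate scanning misses. It does not provide a guarantee for Eq. (1). We borrow the idea of a probe shaped after the curve in Lem. 1.

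### 2.2 Sample Path Bounds

In probabilistic terms, Eq. (1) is the lower envelope of lines that are each crossed with probability at most $\varepsilon$. The stitching method of sequential analysis, see Howard et al. [7], controls curved boundaries by a union bound over a geometric family of lines, using exponential supermartingale bounds. In our setting the lines are percentiles of an unknown distribution that need not have any moment beyond the first.

We also group lines into geometric bands. The difficulty is that a slight change of slope might change a crossing probability substantially. We exclude this by deleting cycles from the service process, which preserves its distribution. Th. 3 rests on a weighted variant of the maximal ergodic theorem, proved in the manner of Garsia [5].

## 3 Inference from Arbitrary Sets of Rates

### 3.1 Systems with Random Service

Following [11], the non-decreasing arrival times $T_A(n)$ and the departure times $T_D(n)$ are related by

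$$T_D(n)=\max_{\nu\in[0,n]}\{T_A(\nu)+T_S(\nu,n)\}.\tag{2}$$

The service $T_S(\nu,n)$ is finite, non-negative, and defined for all integers $\nu\le n$. It is *stationary*, i.e., its joint law is invariant under a common shift of both indices. We write $X_k=T_S(-k,0)$ and call $k$ the *lag*. The train length is $N\in\{1,2,\dots,\infty\}$, and lags always range over $0\le k<N$.

A function $T$ is an *$\varepsilon_S$-effective service curve* if for all arrivals and all $n<N$

$$\mathsf P\Big[T_D(n)\le\max_{\nu\in[0,n]}\{T_A(\nu)+T(n-\nu)\}\Big]\ge1-\varepsilon_S.\tag{3}$$

Define $V(T)=\mathsf P[X_k>T(k)\text{ for some }k]$. The first lemma identifies $V(T)$ as the smallest valid $\varepsilon_S$. Its sufficiency part is Lem. 1 of [11].

**Lemma 1.** *A non-decreasing function $T$ is an $\varepsilon_S$-effective service curve if and only if $V(T)\le\varepsilon_S$.*

*Proof.* By stationarity, the event that $T_S(\nu,n)\le T(n-\nu)$ for all $\nu\in[0,n]$ has probability $\mathsf P[X_k\le T(k),\ \forall k\le n]$. It implies the event in Eq. (3). For the arrivals $T_A(\nu)=T(n)-T(n-\nu)$ the two events coincide. Taking the infimum over $n<N$ proves both directions. □

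We describe a rate $r$ by its gap $s=1/r$. Let $R\subseteq(0,r_{\max}]$, $\mathcal S=\{1/r:r\in R\}$, and $s_*=1/r_{\max}$. The delay of the last packet of a train with gap $s$ is distributed as

$$W(s)=\sup_k\{X_k-sk\},$$

which for $N=\infty$ is the steady-state delay. Its percentile is $q_s=\inf\{x\ge0:\mathsf P[W(s)>x]\le\varepsilon\}$. Gaps with infinite percentile are discarded, and we assume that at least one remains. Eq. (1) becomes

$$F(x)=\inf_{s\in\mathcal S}\{sx+q_s\},\qquad x\ge0.$$

Our upper bounds hold for all *admissible* intercepts, meaning finite numbers $q_s$ that are non-increasing in $s$ and satisfy $\mathsf P[W(s)>q_s]\le\varepsilon$. Percentiles are admissible. In [11], Eq. (3) and the percentiles are defined with strict inequalities. All our bounds on $V$ hold for either definition of the percentiles.

Rate scanning is as accurate as a concave curve can be. Suppose a concave non-decreasing $\varepsilon$-effective curve $T$ has a supporting line of slope $s\in\mathcal S$ at $k$. Then Lem. 1 shows that the percentile is at most $T(k)-sk$, so $F(k)\le T(k)$. What remains to be determined is $V(F)$.

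**Definition.** A system is *regenerative with parameter $\alpha>0$* if $X_k=f(\xi_0\dots\xi_k)$ for a measurable function $f$ of strings of random marks, and the following two conditions hold.

1. The sequence $\xi_0\xi_1\dots$ is a concatenation of independent strings $Z_0,Z_1,\dots$, called cycles, of which $Z_1,Z_2,\dots$ are identically distributed. Their lengths $\ell_i\ge1$ satisfy $\mathsf E[e^{\alpha\ell_i}]\le2$ for all $i\ge0$.
2. There is a measurable weight $w\ge0$ on strings such that a prefix of $Z$ weighs at most $w(Z)$, and
$$f(YZY')\le f(YY')+w(Z)\tag{4}$$
for all non-empty strings $Y,Z$ and all possibly empty $Y'$.

The *load* of the scan is $r_{\max}\mathsf E[w(Z_1)]/\mathsf E[\ell_1]$.

*Example:* Consider a finite acyclic fork-join network of in-order servers with constant propagation delays, where packet $i$ has service time $x_i^h\ge0$ at node $h$. Tandems and single servers are special cases. Unrolling the max-plus recursions [1] gives

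$$T_S(\nu,n)=\max\Big\{d(h_1,\dots,h_p)+\sum_{j=1}^p\sum_{i=n_{j-1}}^{n_j}x_i^{h_j}\Big\},\tag{5}$$

where the maximum is over routes $(h_1,\dots,h_p)$, with propagation delay $d$, and over $\nu=n_0\le\dots\le n_p=n$.

Let $\xi_k=(x_{-k}^h)_h$, and let $w(Z)$ be the value of Eq. (5) for the packets of $Z$ with $d=0$. The double sum runs along a chain of packet-node pairs that is monotone in both coordinates. Split the chain into the pairs inside and outside $Z$. Each part can be completed to a full chain for its own string by adding non-negative terms. This proves Eq. (4), and the prefix property follows in the same way.

Condition 1 holds for i.i.d. marks, with $\ell_i=1$ and $\alpha=\ln2$. It also holds for marks modulated by a stationary irreducible finite Markov chain, where cycles end at visits to a fixed state.

For a single server, the load is the utilization at rate $r_{\max}$. For a network satisfying Condition 1, let $m<\infty$ be the largest mean service time of a node. Every $r_{\max}$ below the limiting rate $1/m$ has load less than one if cycles are merged in sufficiently large groups. Indeed, a chain uses one interval of packets per node, and these intervals overlap only at their ends. By the strong law of large numbers, the centered sums over all intervals within $j$ cycles are uniformly $o(j)$. Hence $\limsup_j w(Z_1\dots Z_j)/j\le m\mathsf E[\ell_1]$ almost surely. The same bound holds for the means, since the ratios are dominated by averages of i.i.d. integrable variables and are thus uniformly integrable. Merging reduces $\alpha$ by an amount that depends only on the network and $r_{\max}$.

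### 3.2 Estimation of Regenerative Systems

**Theorem 1.** *For $\alpha>0$ and $\rho\in(0,1)$ there is a constant $C=C(\alpha,\rho)$ with the following property. Consider a regenerative system with parameter $\alpha$, any set of rates with load at most $\rho$, any $N\le\infty$, and admissible intercepts for $0<\varepsilon\le1/16$. Then $F$ is an effective service curve with violation probability*

$$V(F)\le C\,\varepsilon\,\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon).$$

The proof uses two lemmas. The first shows that, apart from a few heavy cycles, every window carries less work than the probe leaves time for. It uses symmetric polynomials to bound a tail, as in [13].

**Lemma 2.** *Let $w_1,w_2,\dots\ge0$ be i.i.d. with mean $\mu<\infty$, and let $M\ge1$ be an integer. Let $\Sigma_n^M$ be the sum of $w_1,\dots,w_n$ without the $M-1$ largest terms, with $\Sigma_n^M=0$ for $n<M$. For $\lambda>0$,*

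$$\mathsf P[\Sigma_n^M>\lambda n\text{ for some }n]\le(\mu/\lambda)^M.$$

*Proof.* For $n\ge M$, let $U_n$ be the average of $w_{i_1}\cdots w_{i_M}$ over ordered tuples of distinct indices in $[1,n]$. Summing out the indices one at a time yields a factor of at least $\Sigma_n^M$ each time, since at most $M-1$ indices are excluded. Thus $n^MU_n\ge(\Sigma_n^M)^M$.

A U-statistic with integrable kernel is a reverse martingale [3], and $\mathsf E[U_n]=\mu^M$. Doob's inequality gives $\mathsf P[\sup_nU_n>\lambda^M]\le(\mu/\lambda)^M$. □

We now fix the constants. In this subsection, constants implied by $O(\cdot)$ depend only on $\alpha$ and $\rho$. Put $a=(1-\rho)/4$, $b=\mathsf E[\ell_1]\in[1,1/\alpha]$, and $w_i=w(Z_i)$, so that $\mu=\mathsf E[w_1]\le\rho bs_*$.

Choose an integer $K\ge4/\alpha$ with $(2/\alpha)e^{-\alpha K}\le a$. Since $\mathsf P[\ell_1>x]\le2e^{-\alpha x}$, the truncated lengths $\ell_i'=\min\{\ell_i,K\}$ satisfy $\mathsf E[\ell_1']\ge b-a\ge(1-a)b$. Define

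$$A=\Big\lceil\frac{8K}a\Big\rceil,\qquad c=\frac a{2AK},\qquad u=\ln\frac{1-3a}\rho>0,\qquad M_i=\Big\lceil\frac L{u+i}\Big\rceil\quad(i\ge0).$$

Let $G$ be the event that for all $n\ge n_0$

$$\sum_{i=1}^n\ell_i'\ge(1-2a)bn\qquad\text{and}\qquad\sum_{i=0}^{n+1}\ell_i\le Kn.\tag{6}$$

For given $n\ge1$, the first inequality fails with probability at most $e^{-2a^2n/K^2}$ by Hoeffding's inequality [6]. The second fails with probability at most $2^{n+2}e^{-\alpha Kn}\le e^{-n}$ by Chernoff's bound. We can therefore choose an integer $n_0=O(L)$ with $n_0\ge AM_0$ and $\mathsf P[G^c]\le\varepsilon$.

Call a lag $k$ *long* if $k\ge Kn_0$, and *short* otherwise. If $G$ occurs, $k$ is long, and $Z_{n+1}$ is the cycle that contains $\xi_k$, the second inequality in Eq. (6) gives

$$n\ge n_0\qquad\text{and}\qquad k\le Kn.\tag{7}$$

The next lemma is the key step. It shows that nearly crossing a measured line is at most a constant factor more likely than $\varepsilon$.

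**Lemma 3.** *Let $s\in\mathcal S$ and let $1\le M\le M_0$ be an integer. Let $E$ be the event that $G$ occurs, that $\Sigma_n^M\le(1-3a)bsn$ for all $n$, and that*

$$X_k>(1-c/M)\,sk+q_s\quad\text{for some long lag }k.\tag{8}$$

*Then $\mathsf P[E]\le8K\varepsilon/a$.*

*Proof.* Let $Q=AM$. For each residue $j$ modulo $Q$, delete all cycles $Z_i$ with $i\ge1$ and $i\equiv j$, and close the gaps. The deleted indices are deterministic, so the new mark sequence has the law of the original one. Let $X^{(j)}$ be its service and $E_j$ the event that $X_k^{(j)}>sk+q_s$ for some $k<N$. Then $\mathsf P[E_j]\le\varepsilon$. We show that every outcome in $E$ belongs to at least $aQ/(8K)$ of the events $E_j$.

Fix an outcome in $E$, a lag $k$ as in Eq. (8), and $n$ as in Eq. (7). Let $\mathcal H$ consist of the indices of the $M-1$ largest of $w_1,\dots,w_n$, and define

$$g_j=\sum_{1\le i\le n,\ i\equiv j}\big(s\ell_i'-w_i\mathbf 1\{i\notin\mathcal H\}\big).$$

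By Eq. (6) and the bound on $\Sigma_n^M$, we have $\sum_jg_j\ge absn\ge asn$. Since $n\ge Q$, each residue class has at most $2n/Q$ members in $[1,n]$, so that $g_j\le2sKn/Q$. If $z$ residues satisfy

$$g_j\ge\frac{asn}{2Q},\tag{9}$$

then $asn\le2zsKn/Q+asn/2$, that is, $z\ge aQ/(4K)$. Discard the residues whose class meets $\mathcal H\cup\{n+1\}$. There are at most $M\le aQ/(8K)$ of these, so at least $aQ/(8K)$ residues satisfying Eq. (9) remain.

For a remaining $j$, the mark $\xi_k$ survives and moves to a lag $k'\le k$. Applying Eq. (4) to each deleted cycle before it gives

$$X_{k'}^{(j)}-sk'\ \ge\ X_k-sk+\sum_{1\le i\le n,\ i\equiv j}(s\ell_i-w_i)\ \ge\ X_k-sk+g_j.$$

By Eqs. (8) and (9), the right-hand side exceeds

$$q_s-\frac{csk}M+\frac{asn}{2AM}\ \ge\ q_s,$$

where we used $ck\le cKn=an/(2A)$. Hence $E_j$ occurs. Taking expectations, $\frac{aQ}{8K}\mathsf P[E]\le\sum_j\mathsf P[E_j]\le Q\varepsilon$. □

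*Proof of Th. 1.* A countable subset of $\mathcal S$ determines $F$ at all integers, and the violation event is an increasing union of violation events of its finite subsets. We may therefore assume that $\mathcal S$ is finite.

*Short lags.* For fixed $k$, one line attains $F(k)$, so $\mathsf P[X_k>F(k)]\le\varepsilon$. The probability that $G$ fails or that a violation occurs at a short lag is thus at most $(1+Kn_0)\varepsilon=O(\varepsilon L)$. In every other violating outcome, $G$ occurs and $X_k>tk+q_t$ for a long lag $k$ and some $t\in\mathcal S$.

*Gaps $t<s_*e^{\lceil L\rceil}$.* For $0\le i<\lceil L\rceil$, divide $[s_*e^i,s_*e^{i+1})$ into $\lceil M_i/c\rceil$ bands of equal logarithmic width. The number of bands is

$$O\Big(L+\sum_{0\le i<\lceil L\rceil}\frac L{u+i}\Big)=O(L\ln L).$$

Fix a band with index $i$ that meets $\mathcal S$, and let $s$ be its largest member of $\mathcal S$. Every $t\in\mathcal S$ in the band satisfies $t\ge(1-c/M_i)s$ and $q_t\ge q_s$. A crossing of line $t$ at a long lag therefore implies Eq. (8) with $M=M_i$. By Lem. 2, the condition on $\Sigma_n^{M_i}$ in Lem. 3 fails with probability at most

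$$\Big(\frac{\rho s_*}{(1-3a)s}\Big)^{M_i}\le e^{-(u+i)M_i}\le\varepsilon.$$

With Lem. 3, each band contributes at most $(1+8K/a)\varepsilon$.

*Gaps $t\ge s_*e^{\lceil L\rceil}\ge s_*/\varepsilon$.* On $G$ the lag $\ell_0-1$ is short, so it has no violation in the outcomes under consideration. If $Z_{n+1}$ contains $\xi_k$, Eq. (4) and the prefix property give

$$tk+q_t<X_k\le X_{\ell_0-1}+\sum_{i=1}^{n+1}w_i\le t(\ell_0-1)+q_t+\sum_{i=1}^{n+1}w_i.$$

Since $k\ge\ell_0+n$, it follows that $\sum_{i=1}^{n+1}w_i>(n+1)s_*/\varepsilon$. By Lem. 2 with $M=1$, this happens for some $n$ with probability at most $\mu\varepsilon/s_*\le\varepsilon/\alpha$.

The three contributions sum to $O(\varepsilon L\ln L)$, and Lem. 1 completes the proof. □

*Example:* The load must be bounded away from one. Take a single server with i.i.d. service times of mean $m$ and variance $v\in(0,\infty)$, such as the On-Off server of [11], with $R=(0,1/m)$ and $N=\infty$. Kingman's bound [8] gives $\mathsf E[W(s)]\le m+v/(2(s-m))$, and Markov's inequality gives $q_s\le\mathsf E[W(s)]/\varepsilon$. The choice $s=m+k^{-1/2}$ yields $F(k)\le mk+O(\sqrt k)$. By the law of the iterated logarithm, $V(F)=1$ for every $\varepsilon$.

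### 3.3 Tightness

The proof of Th. 1 spends about $M$ bands per unit of $\ln s$ where $M$ heavy cycles can act together. The following network shows that this expense is needed.

**Theorem 2.** *For every $\rho\in(0,1)$ and all sufficiently small $\varepsilon$, there are a fork-join network of parallel servers with i.i.d. marks (so $\alpha=\ln2$) and a finite set $R\subset(0,1]$ with load at most $\rho$, such that the estimate from the steady-state percentiles satisfies*

$$V(F)\ge\tfrac1{150}\,\varepsilon\,\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon).$$

*Proof. Parameters.* Form a list $m_1\ge\dots\ge m_J$ in which each integer $1\le M\le\sqrt L/2$ occurs $\lfloor L/(4M)\rfloor$ times. As $\varepsilon\to0$, $J=(1/8+o(1))L\ln L$. The gaps are $s_1=1$ and $s_{h+1}=(1+1/m_h)s_h$ for $h<J$. They satisfy

$$\ln s_h\le\sum_{M\ge m_h}\frac L{4M^2}\le\frac L{2m_h}.$$

Let $\eta=\varepsilon/5$ and $\rho_h=(m_h!\,\eta)^{1/m_h}\le m_he^{-L/m_h}$. Since $L/m_h\ge2\sqrt L$, we have $\rho_hs_h\le\sqrt Le^{-\sqrt L}$ and $\rho_he^{m_h+1}\le\sqrt Le^{1-3\sqrt L/2}$. For small $\varepsilon$, therefore,

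$$\sum_h\rho_hs_h\le\rho\qquad\text{and}\qquad\rho_he^{m_h+1}\le\tfrac12\quad\text{for all }h.\tag{10}$$

*Network.* There are $J$ parallel servers, and all service times are independent. At server $h$, a service time equals $H_h$ with probability $\rho_hs_h/H_h$ and is zero otherwise. By Eq. (10), the load is at most $\rho$. Each $H_h$ is a positive integer such that $H_h/(2m_hs_i)$ is an integer for all $i$. As the gaps are rational, arbitrarily large choices exist.

Branch $h$ has propagation delay $D-(m_h-1)H_h$, where $D=\max_h(m_h-1)H_h$. Let $n_k^h$ count the non-zero service times of server $h$ at lags $0,\dots,k$. Then

$$X_k=D+\max_hH_h(n_k^h-m_h+1),\qquad W(s)=D+\max_hW_h(s),$$

where $W_h(s)=\sup_k\{H_h(n_k^h-m_h+1)-sk\}$. For $s\ge1$, $W_h(s)$ is almost surely finite by the strong law. Its distribution does not depend on $H_i$ for $i\ne h$.

Let $k_h=(1-\frac1{2m_h})H_h/s_h$, an integer, and let $B_h$ be the event $n_{k_h-1}^h\ge m_h$. Choose $H_J,\dots,H_1$, in this order, so large that

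$$\mathsf P\Big[W_i(s_h)>\frac{H_h}{2m_h}\text{ for some }i>h\Big]\le\frac\eta2,\qquad\mathsf P[B_h]\ge\frac\eta3.\tag{11}$$

The second requirement can be met because $n_{k_h-1}^h$ converges in distribution to a Poisson variable with mean $(1-\frac1{2m_h})\rho_h$. This variable equals $m_h$ with probability at least $e^{-\rho_h}\eta/2>\eta/3$.

*Percentiles.* Fix $i\le h$, and write $M=m_i$ and $x=\rho_is_i/s_h\le\rho_i$. If $W_i(s_h)>0$, then for some $j\ge1$ server $i$ has at least $M+j-1$ non-zero service times among the first $jH_i/s_h$ lags. Using $(M+j-1)!\ge M!\,j!$, $j\le e^{j-1}$, and $j^{j-1}/j!\le e^{j-1}$, we obtain with Eq. (10)

$$\mathsf P[W_i(s_h)>0]\le\sum_{j\ge1}\frac{(jx)^{M+j-1}}{(M+j-1)!}\le\frac{x^M}{M!}\sum_{j\ge1}(e^{M+1}x)^{j-1}\le2\eta\Big(\frac{s_i}{s_h}\Big)^M.$$

Each step from $s_i$ to $s_h$ multiplies the gap by at least $1+1/M$, so $(s_i/s_h)^M\le2^{-(h-i)}$. Summing over $i\le h$ and adding the first bound in Eq. (11) gives

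$$\mathsf P\Big[W(s_h)>D+\frac{H_h}{2m_h}\Big]\le4\eta+\frac\eta2<\varepsilon.$$

Hence $q_{s_h}\le D+H_h/(2m_h)$.

*Violations.* On $B_h$ we have

$$X_{k_h-1}\ge D+H_h\ge s_hk_h+q_{s_h}>F(k_h-1).$$

The events $B_h$ are independent and $J\varepsilon\to0$. Thus $V(F)\ge1-(1-\varepsilon/15)^J=(1/120+o(1))\,\varepsilon L\ln L$. □

The obstruction does not depend on how the network is probed. Each line in Eq. (1) is itself a concave $\varepsilon$-effective service curve. Any curve that is at least as good as all concave $\varepsilon$-effective curves therefore lies below $F$, and on this network it is violated at least as often.

### 3.4 Estimation of General Stationary Systems

We now drop regeneration. Replacing $T_S(\nu,n)$ by $\max_{\nu\le\nu'\le n}T_S(\nu',n)$ leaves Eq. (2) unchanged, since arrival times are non-decreasing. We may thus assume that $T_S(\nu,n)$ is non-increasing in $\nu$. Let

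$$\Delta=\sup_{\nu<0}\,[T_S(\nu,0)-T_S(\nu,-1)]^+$$

be the largest time that packet 0 adds to the service of a train. For a single server, $\Delta$ is the service time of that packet. For the networks of Eq. (5), it is at most the sum of the packet's service times.

For $\gamma\ge1$ we consider $F_\gamma(n)=F(\gamma n)=\inf_s\{\gamma sn+q_s\}$.

**Theorem 3.** *Let $\gamma\ge1$, $0<\kappa<\infty$, $0<\varepsilon<1$, and $J\in\{1,2,\dots,\infty\}$. Define an integer $j\ge0$ and $\theta\in[0,1)$ by*

$$\varepsilon\Big(\sum_{i=1}^j\gamma^i+\theta\gamma^{j+1}\Big)=\kappa.$$

*For every stationary system, every set of at most $J$ rates with $r_{\max}\mathsf E[\Delta]\le\kappa$, every $N\le\infty$, and all admissible intercepts,*

$$V(F_\gamma)\le\Psi:=\min\{1,\ J\varepsilon,\ (1+j+\theta)\varepsilon\}.$$

*For steady-state percentiles, the supremum of $V(F_\gamma)$ over these systems and rate sets equals $\Psi$. If $\gamma>1$, then*

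$$\Psi\le\varepsilon\log_\gamma\Big(\gamma+\frac{(\gamma-1)\kappa}\varepsilon\Big).\tag{12}$$

*Proof. Upper bound.* The term $J\varepsilon$ is the union bound of [11]. For the last term, we may take $\mathcal S$ finite as before. We may also take $N$ finite, since admissible intercepts remain admissible for shorter trains. Define the stationary process

$$\Phi(n)=\max_{k<N}\{T_S(n-k,n)-F(\gamma k)\}$$

and the event $E=\{\Phi(0)>0,\ X_0\le F(0)\}$. As $\mathsf P[X_0>F(0)]\le\varepsilon$, it suffices to show $\mathsf P[E]\le(j+\theta)\varepsilon$.

Let $k$ be the smallest lag that attains $\Phi(0)$, and $\sigma$ the smallest gap that attains $F(\gamma k)$. If $k\ge1$, then $F(\gamma(k-1))\le F(\gamma k)-\gamma\sigma$, so that

$$\Phi(-1)\ge T_S(-k,-1)-F(\gamma(k-1))\ge\Phi(0)-\Delta+\gamma\sigma.$$

If $k=0$, then $T_S(0,0)\le T_S(-1,0)\le T_S(-1,-1)+\Delta$ gives $\Phi(-1)\ge\Phi(0)-\Delta$. Since $k\ge1$ on $E$,

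$$\gamma\sigma\mathbf 1_E\le\Delta-\Phi(0)^++\Phi(-1)^+.$$

For $y>0$, the variable $\Delta-\min\{\Phi(0)^+,y\}+\min\{\Phi(-1)^+,y\}$ is non-negative, and by stationarity its mean is $\mathsf E[\Delta]$. Fatou's lemma as $y\to\infty$ yields the weighted maximal inequality

$$\gamma\,\mathsf E[\sigma\mathbf 1_E]\le\mathsf E[\Delta]\le\kappa s_*.\tag{13}$$

For $\gamma=1$, this gives $\mathsf P[E]\le\kappa=(j+\theta)\varepsilon$.

For $\gamma>1$ and $i\ge1$, let $p_i$ be the probability that $E$ occurs with $\sigma\in[\gamma^{i-1}s_*,\gamma^is_*)$. If $s$ is the largest member of $\mathcal S$ in this interval, that event implies $X_k>\gamma\sigma k+q_\sigma\ge sk+q_s$. Thus $p_i\le\varepsilon$, while Eq. (13) gives $\sum_i\gamma^ip_i\le\kappa$. Since the weights $\gamma^i$ increase, $\sum_ip_i$ is maximized under these constraints by filling the smallest indices first. Hence $\mathsf P[E]\le(j+\theta)\varepsilon$.

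Eq. (12) follows from

$$\gamma+(\gamma-1)\kappa/\varepsilon=\gamma^{j+1}(1+\theta(\gamma-1))\ge\gamma^{1+j+\theta}.$$

*Lower bound.* Let $J'=\min\{J,j+2\}$. By the definition of $j$ and $\theta$, there are $p_1,\dots,p_{J'}\in[0,\varepsilon)$ with $\sum_{i<J'}\gamma^ip_i<\kappa$ whose sum is at most one and arbitrarily close to $\Psi$. Choose $\beta>\gamma$ with $\sum_{i<J'}\beta^ip_i\le\kappa$, and probe with the gaps $s_i=\beta^{i-1}$, $1\le i\le J'$.

Set $c_{J'+1}=0$ and $c_{J'}=1$. For $i=J'-1,\dots,1$, choose an integer $k_i$ with $(\beta-\gamma)s_ik_i>c_{i+1}$, and set $c_i=\beta s_ik_i>c_{i+1}$. The system selects regime $i$ with probability $p_i$ and keeps it forever, where

$$T_S(\nu,n)=\begin{cases}\min\{\beta s_i(n-\nu),\,c_i\}&\text{in regime }i<J',\\ 1&\text{in regime }J'.\end{cases}$$

With the remaining probability $T_S=0$. This system is stationary, with $r_{\max}=1$ and $\mathsf E[\Delta]\le\sum_{i<J'}\beta^ip_i\le\kappa$.

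At gap $s_i$, the delay is zero in regimes below $i$ and at most $c_{i+1}$ in regimes above $i$. As $p_i<\varepsilon$, we get $q_{s_i}\le c_{i+1}$. In regime $i<J'$,

$$X_{k_i}=\beta s_ik_i>\gamma s_ik_i+c_{i+1}\ge F_\gamma(k_i),$$

and in regime $J'$, $X_0=1>0=F_\gamma(0)$. Hence $V(F_\gamma)\ge\sum_ip_i$. □

For $\gamma=1$ the worst case is $\min\{1,J\varepsilon,\varepsilon+\kappa\}$. For $\kappa\ge1$ this is the union bound, so the conclusion of Th. 1 cannot follow from stationarity alone. The extremal systems used here are mixtures of time-invariant systems and are not ergodic.

## 4 Probing Methodology

In practice, percentiles are estimated from samples. Since the upper bounds need only admissible intercepts, they carry over directly.

Let $R$ and $N$ be finite, and send $I$ independent trains at each rate, each into an initially empty system. Let $\tilde q_s$ be the largest last-packet delay observed at gap $s$ or any larger gap. Let $\tilde F$ be the resulting estimate.

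**Corollary 1.** *Let $0<\delta<1$ and $I\ge\varepsilon^{-1}\ln(|R|/\delta)$. With probability at least $1-\delta$ over the measurements, $\tilde F$ and $\tilde F_\gamma$ satisfy the upper bounds of Th. 1 and Th. 3, respectively, under the assumptions of those theorems.*

*Proof.* By construction, $\tilde q_s$ is non-increasing in $s$. All $I$ samples at gap $s$ fall strictly below the true percentile with probability at most $(1-\varepsilon)^I\le\delta/|R|$. If this happens at no gap, the intercepts are admissible. □

For a regenerative system with fixed $\alpha$ and $\rho<1$, a small target violation probability $\varepsilon_S$ is thus certified with confidence $1-\delta\ge1/2$ by

$$I=O\Big(\frac1{\varepsilon_S}\,\ln\frac1{\varepsilon_S}\,\ln\ln\frac1{\varepsilon_S}\,\ln\frac{|R|}\delta\Big)$$

trains per rate. With the union bound, the same sampling rule calls for $(|R|/\varepsilon_S)\ln(|R|/\delta)$ trains per rate.

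## 5 Comparative Evaluation

The table lists the guarantees for stationary max-plus linear systems, with $L=\ln(1/\varepsilon)$.

| Result | Further assumptions | Curve | Violation probability |
|---|---|---|---|
| [11, Th. 1] | none | $F(n)$ | at most $\lvert R\rvert\varepsilon$ |
| Th. 1 and Th. 2 | regenerative, load at most $\rho<1$ | $F(n)$ | at most $C\varepsilon L\ln L$, optimal order for the class |
| Th. 3 | $r_{\max}\mathsf E[\Delta]\le\kappa$ | $F(\gamma n)$ | exactly $\Psi$ in the worst case |

The bound $\Psi$ is explicit and never exceeds the union bound. For example, take a single server with any stationary service times of finite mean, probed at utilizations up to one, so that $\kappa=1$. For $\varepsilon=10^{-4}$ and $\gamma=1.1$, Eq. (12) gives a violation probability below $0.0073$ for any number of rates.

The constant $C$ that results from our proof is large and has not been optimized. For scans with few rates the union bound remains numerically better, and the smaller of the two bounds can always be used. The network in Th. 2 depends on $\varepsilon$ and uses parallel branches. We do not know whether a single server or a tandem attains the same order.

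## 6 Conclusion

We showed that refining a rate scan need not make its guarantee void. For regenerative systems probed at a load bounded away from one, the estimate of [11] is violated with probability $O(\varepsilon\log(1/\varepsilon)\log\log(1/\varepsilon))$, whatever the number of rates and the train length. This order is optimal for the class. For stationary systems in which a packet adds a finite mean time to the service, we determined the exact worst-case tradeoff between a reduction of the estimated rates and the violation probability.
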